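\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\soc}{\mathrm{sc}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Approximation Bounds for\\ Strategyproof Facility Location on a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomized mechanisms that place one facility on a cycle, are strategyproof in expectation, and approximately minimize the total distance to $n$ agents. \citet{rogowski2025} proved that, for odd $n$, the equal mixture of the Random Dictator and Proportional Circle Distance mechanisms has approximation ratio at most $7/4$. We give a short, self-contained proof of this theorem. It expresses the cost of an agent through the four arcs into which two random diameters divide the cycle. This identity makes strategyproofness immediate and reduces the approximation bound to a quadratic inequality. The same argument shows that a different strategyproof mechanism has ratio at most $3/2$ for every $n$, odd or even.
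\end{abstract}

\noindent\textbf{Keywords:} Facility Location $\cdot$ Strategyproofness in Expectation $\cdot$ Social Cost $\cdot$ Cycle $\cdot$ Random Cuts

\section{Introduction}

In the facility location problem, a planner must pick one point of a metric space on behalf of $n$ agents. Each agent wants the facility close to a privately known ideal point, and the planner wants the sum of these distances to be small. The planner sees only what the agents report, so the rule for choosing the point should be strategyproof: lying should never reduce an agent's expected distance to the facility.

On a line, choosing the median report is both strategyproof and optimal. A cycle has no median, and there strategyproofness is incompatible with optimality even for randomized rules~\citep{meir2019}. One therefore asks for a small approximation ratio. Selecting the report of a uniformly random agent gives a ratio that tends to $2$ as $n$ grows. \citet{rogowski2025} showed that $7/4$ is achievable for all odd $n$. The purpose of this paper is to give a simple proof of their theorem.

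\subsection{Related Work}

Strategyproof location rules were characterized on the line by \citet{moulin1980} and on graphs by \citet{schummer2002}. The study of their approximation ratios was initiated by \citet{procaccia2013}. The Random Dictator (RD) mechanism has ratio $2-2/n$~\citep{alon2009}. \citet{meir2019} introduced the Proportional Circle Distance (PCD) mechanism for odd $n$ and proved it strategyproof. He also found profiles on which its ratio tends to $2$. For five agents its ratio is $7-4\sqrt2$~\citep{farjoun2025}.

The closest work is that of \citet{rogowski2025}, to whom the mixture RD+PCD and the bound $7/4$ are due. Their proof normalizes the profile, cuts the cycle opposite an optimal point, and derives formulas for the costs of both mechanisms on the resulting segment. After treating separately the profiles with a majority at the optimum, it moves the reports to three boundary positions and maximizes a rational function over the profiles that remain. For strategyproofness it relies on Meir's theorem. On the basis of experiments, they conjecture that the ratio of RD+PCD is below $3/2$.

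Several of our ingredients come from earlier work. Cutting the cycle appears in the proof just described, although our cut is random and belongs to the mechanism, and we never change the metric. Lotteries over ranks are familiar on the line; see, for example, \citet{aziz2022}. In particular, \citet{babaioff2015} randomize over the middle half of a sorted list in a problem with strategic mediators. Finally, measuring distance by the probability of separation by a random diameter is classical. It is the planar case of the random hyperplane identity used by \citet{goemans1995}.

\subsection{Our contribution}

We observe that RD, PCD and their mixture can all be run by cutting the cycle at a random point and selecting a report by its rank. For every symmetric rule of this kind we prove one identity for the cost of an agent (\cref{lem:identity}). Both strategyproofness and the approximation bound follow from it in a few lines. The proof needs no normalization and no search for worst profiles, and it uses no earlier result, not even the strategyproofness of PCD.

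The proof also suggests a better choice of rank. Choosing uniformly from the middle half gives ratio at most $3/2$ with no parity assumption. To our knowledge, this bound is new.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents. The \emph{cycle} is $G=\mathbb{R}/\mathbb{Z}$, and $d(x,y)\le 1/2$ is the length of a shortest arc joining $x$ and $y$. A \emph{profile} $b\in G^N$ lists the points of the agents. A \emph{lottery} is a finitely supported probability distribution on $G$, and a \emph{mechanism} assigns a lottery to each profile. For a point $x$, a lottery $l$ and a profile $b$, the \emph{cost}, \emph{social cost} and \emph{optimal cost} are
\[
c_x(l)=\E_{Y\sim l}[d(x,Y)],\qquad
\soc_b(l)=\sum_{i\in N}c_{b_i}(l),\qquad
\opt_b=\min_{v\in G}\soc_b(v),
\]
where $\soc_b(v)=\sum_{i\in N} d(b_i,v)$.

The \emph{diameter} through $s\in G$ is the pair $\{s,s+1/2\}$. Removing it leaves two open half-cycles, its \emph{sides}. It \emph{separates} two points if they lie on different sides. For uniformly random $s$,
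\begin{equation}\label{eq:separation}
\Pr[\text{the diameter through $s$ separates $x$ and $y$}]=2d(x,y).
\end{equation}
Indeed, fix a shortest open arc between $x$ and $y$. Up to an event of probability zero, separation means that $s$ or $s+1/2$ lies in this arc. These two events are disjoint, and each has probability $d(x,y)$.

\subsection{Common Mechanism Properties}

Write $b[i\to v]$ for the profile $b$ with $b_i$ replaced by $v$. A mechanism $M$ is \emph{strategyproof} (SP), in expectation, if
\[
c_{b_i}(M(b))\le c_{b_i}(M(b[i\to v]))\qquad\text{for all $b$, $i$ and $v$.}
\]
It has \emph{approximation ratio at most} $\alpha$ if $\soc_b(M(b))\le\alpha\cdot\opt_b$ for all $b$.

\subsection{Known SP mechanisms}

\begin{definition}
\emph{RD} selects the report of a uniformly random agent.
\end{definition}

\begin{definition}
Let $n=2k+1$. Number the agents modulo $n$ in the clockwise order of their reports. \emph{PCD} selects $b_i$ with probability equal to the length of the \emph{opposing arc}, which runs clockwise from $b_{i+k}$ to $b_{i+k+1}$. If all reports coincide, it selects that point.
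\end{definition}

The mechanism \emph{RD+PCD} runs RD or PCD, each with probability $1/2$.

\section{Analysis}

This section proves the following theorem. Part (a) is the main result of \citet[Theorem~1]{rogowski2025}, with their mechanism.

\begin{theorem}\label{thm:main}
Consider $n$ agents on a cycle of length $1$.
\begin{enumerate}
\item[(a)] For odd $n$, the mechanism RD+PCD is SP and has approximation ratio at most $7/4$.
\item[(b)] For every $n$, there is an SP mechanism with approximation ratio at most $3/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Rescaling the cycle multiplies all costs by the same factor, so the theorem holds for any positive length.
\end{remark}

We define a family of mechanisms in \cref{sec:cut}, compute the cost of an agent in \cref{sec:agent}, and sum over the agents in \cref{sec:social}. In \cref{sec:proof} we apply the result to two members of the family.

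\subsection{Random cut of the cycle}\label{sec:cut}

A \emph{rank function} is a non-decreasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(p)+\psi(1-p)=1$ for all $p$.

\begin{definition}
Let $\psi$ be a rank function. Given a profile and a point $z\in G$, list the $n$ reports clockwise starting from $z$, breaking ties by agent index. Let $l_z$ be the lottery that selects the $j$th entry with probability $\psi(j/n)-\psi((j-1)/n)$. The mechanism $M_\psi$ draws $z$ uniformly from $G$ and then draws the facility from $l_z$.
\end{definition}

Under $l_z$, the first $r$ entries of the list have total probability $\psi(r/n)$. So do the last $r$ entries, because $1-\psi(1-r/n)=\psi(r/n)$.

The choice $\psi(p)=p$ gives RD. Next, let $\sigma(p)$ equal $0$, $1/2$ or $1$ according as $p<1/2$, $p=1/2$ or $p>1/2$. For $n=2k+1$, the mechanism $M_\sigma$ selects the middle entry of the list. With the agents numbered clockwise, agent $i$ is in the middle exactly when the list starts with agent $i-k\equiv i+k+1 \pmod n$. Up to endpoints, this means that $z$ lies in the arc opposing $i$. Hence $M_\sigma$ is PCD. Since the probabilities are linear in $\psi$, for odd $n$ we have
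\begin{equation}\label{eq:mixture}
\text{RD+PCD}=M_\psi\qquad\text{with}\qquad \psi(p)=\frac{p+\sigma(p)}{2}.
\end{equation}

\subsection{Cost of a single agent}\label{sec:agent}

Draw $s,t\in G$ independently and uniformly. From now on, $\E$ denotes expectation over $s$ and $t$. With probability one, the four points $s$, $s+1/2$, $t$, $t+1/2$ are distinct and avoid the reports and any other point fixed in advance, and we assume this throughout. They divide the cycle into four open arcs, which we call \emph{quadrants}. Given a profile and a point $x$, let $p_x$ be the fraction of reports in the quadrant containing $x$, and let $q_x$ be the fraction in the opposite quadrant.

\begin{lemma}\label{lem:identity}
For every rank function $\psi$, profile $b$ and point $x\in G$,
\[
4\,c_x(M_\psi(b))=\E\bigl[\,1-\psi(p_x)+\psi(q_x)\,\bigr].
\]
\end{lemma}

\begin{proof}
Given $s$ and $t$, and for each $z\in\{s,\,s+1/2,\,t,\,t+1/2\}$, let $h(z)$ be the probability that a point drawn from $l_z$ is separated from $x$ by the \emph{other} diameter, the one not containing $z$. Let $H$ be the sum of these four numbers. Each of the four points is uniform on $G$ and independent of the other diameter. By \eqref{eq:separation}, each term of $H$ therefore has expectation $2c_x(M_\psi(b))$, and so
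\[
\E[H]=8\,c_x(M_\psi(b)).
\]

Now fix $s$ and $t$. Label the quadrants $Q_1,\dots,Q_4$ clockwise, with $x\in Q_1$ and indices modulo $4$. Let $m_j$ be the fraction of reports in $Q_j$, and put $\psi_j=\psi(m_j)$. Let $z$ be the common endpoint of $Q_j$ and $Q_{j+1}$. The list starting from $z$ begins with the reports in $Q_{j+1}$ and ends with those in $Q_j$. Thus $l_z$ gives probability $\psi_j+\psi_{j+1}$ to $Q_j\cup\{z\}\cup Q_{j+1}$. This set is one side of the other diameter, and it contains $x$ exactly when $j=1$ or $j=4$. Summing over $j=1,2,3,4$ gives
\[
H=(1-\psi_1-\psi_2)+(\psi_2+\psi_3)+(\psi_3+\psi_4)+(1-\psi_4-\psi_1)=2(1-\psi_1+\psi_3).
\]
Since $m_1=p_x$ and $m_3=q_x$, the lemma follows.
\end{proof}

\begin{corollary}\label{cor:sp}
For every rank function $\psi$, the mechanism $M_\psi$ is SP.
\end{corollary}

\begin{proof}
Let $x$ be the ideal point of an agent, and fix the other reports. For any $s$ and $t$, the truthful report lies in the quadrant containing $x$. Replacing it by another report cannot increase $p_x$ or decrease $q_x$. As $\psi$ is non-decreasing, \cref{lem:identity} shows that the agent's cost cannot decrease.
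\end{proof}

\subsection{Estimating the social cost}\label{sec:social}

\begin{lemma}\label{lem:criterion}
Let $\psi$ be a rank function and let $\alpha\ge1$. Suppose that
\begin{equation}\label{eq:criterion}
1-(p-q)\bigl(\psi(p)-\psi(q)\bigr)\le\alpha\,(1-p+q)
\qquad\text{whenever $p,q\ge0$ and $p+q\le1$.}
\end{equation}
Then $M_\psi$ has approximation ratio at most $\alpha$.
\end{lemma}

\begin{proof}
Fix a profile $b$ and an optimal point $v$. We have $\opt_b/n=c_v(\mathrm{RD}(b))$, so \cref{lem:identity} applied to RD gives
\begin{equation}\label{eq:opt}
\frac4n\,\opt_b=\E[\,1-p_v+q_v\,].
\end{equation}
Let $m_1,\dots,m_4$ be the fractions of reports in the quadrants, in clockwise order starting with the quadrant of $v$. Thus $m_1=p_v$ and $m_3=q_v$. Average \cref{lem:identity} over $x=b_1,\dots,b_n$ and group the agents by quadrant:
\begin{align*}
\frac4n\,\soc_b(M_\psi(b))
&=\E\Bigl[\,1-\sum_{j=1}^4 m_j\bigl(\psi(m_j)-\psi(m_{j+2})\bigr)\Bigr]\\
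&=\E\Bigl[\,1-(m_1-m_3)\bigl(\psi(m_1)-\psi(m_3)\bigr)-(m_2-m_4)\bigl(\psi(m_2)-\psi(m_4)\bigr)\Bigr].
\end{align*}
The last product is non-negative because $\psi$ is non-decreasing. Dropping it and using \eqref{eq:criterion} bounds the right-hand side by $\alpha\,\E[1-p_v+q_v]$. By \eqref{eq:opt}, this equals $\frac4n\,\alpha\cdot\opt_b$.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof (of \cref{thm:main})]
By \cref{cor:sp} and \cref{lem:criterion}, it is enough to check \eqref{eq:criterion} for a suitable rank function. With $\delta=p-q$ and $\eta=\psi(p)-\psi(q)$, the inequality reads
\[
1-\delta\eta\le\alpha(1-\delta).
\]
For $\delta\le0$ it holds because $\delta\eta\ge0$. So assume $0<\delta\le1$.

\medskip\noindent
(a) Take $\psi$ from \eqref{eq:mixture}. If $\delta\le1/2$, we use $\eta\ge\delta/2$ to get
\[
1-\delta\eta\le1-\tfrac12\delta^2=\tfrac74(1-\delta)-\tfrac14(1-2\delta)(3-\delta)\le\tfrac74(1-\delta).
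\]
If $\delta>1/2$, then $p>1/2>q$, so $\eta=(1+\delta)/2$ and
\[
1-\delta\eta=\bigl(1+\tfrac12\delta\bigr)(1-\delta)\le\tfrac74(1-\delta).
\]

\medskip\noindent
(b) Take the rank function that spreads the probability uniformly over the middle half of the list:
\[
\psi(p)=\begin{cases}
0&\text{if } p\le1/4,\\
2p-1/2&\text{if } 1/4\le p\le 3/4,\\
1&\text{if } p\ge3/4.
\end{cases}
\]
If $p\ge3/4$, then $q\le1/4$, so $\eta=1$ and $1-\delta\eta=1-\delta$. Otherwise $\psi(p)\ge2p-1/2$ and $\psi(q)\le2q$. Hence $\eta\ge2\delta-1/2$, and
\[
1-\delta\eta\le1+\tfrac12\delta-2\delta^2=\tfrac32(1-\delta)-\tfrac12(1-2\delta)^2\le\tfrac32(1-\delta).\qedhere
\]
\end{proof}

\section{Conclusions}

One identity for two random diameters yields both the strategyproofness of RD+PCD and its $7/4$ bound for odd $n$. With a different rank function, it yields a mechanism that is strategyproof in expectation and has ratio at most $3/2$ for every $n$. Because that mechanism differs from RD+PCD in general, we have not proved the conjecture of \citet{rogowski2025} about RD+PCD itself. We also do not claim that $3/2$ is tight for our mechanism. Determining the best ratio achievable by a rank function is a natural next step.

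\begin{thebibliography}{10}

\bibitem[Alon et~al.(2009)]{alon2009}
N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz.
\newblock Strategyproof approximation mechanisms for location on networks.
\newblock arXiv:0907.2049, 2009.

\bibitem[Aziz et~al.(2022)]{aziz2022}
H.~Aziz, A.~Lam, M.~Suzuki, and T.~Walsh.
\newblock Random Rank: The one and only strategyproof and proportionally fair randomized facility location mechanism.
\newblock arXiv:2205.14798, 2022.

\bibitem[Babaioff et~al.(2015)]{babaioff2015}
M.~Babaioff, M.~Feldman, and M.~Tennenholtz.
\newblock Mechanism design with strategic mediators.
\newblock arXiv:1501.04457, 2015.

\bibitem[Farjoun(2025)]{farjoun2025}
I.~Farjoun (advised by R.~Meir).
\newblock Strategyproof facility location for five agents on a circle using PCD.
\newblock arXiv:2510.17435, 2025.

\bibitem[Goemans and Williamson(1995)]{goemans1995}
M.~X. Goemans and D.~P. Williamson.
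\newblock Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming.
\newblock \emph{Journal of the ACM}, 42(6):1115--1145, 1995.

\bibitem[Meir(2019)]{meir2019}
R.~Meir.
\newblock Strategyproof facility location for three agents on a circle.
\newblock In \emph{International Symposium on Algorithmic Game Theory}, pages 18--33, 2019. arXiv:1902.08070.

\bibitem[Moulin(1980)]{moulin1980}
H.~Moulin.
\newblock On strategy-proofness and single peakedness.
\newblock \emph{Public Choice}, 35(4):437--455, 1980.

\bibitem[Procaccia and Tennenholtz(2013)]{procaccia2013}
A.~D. Procaccia and M.~Tennenholtz.
\newblock Approximate mechanism design without money.
\newblock \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem[Rogowski and Dziubi\'nski(2025)]{rogowski2025}
K.~Rogowski and M.~Dziubi\'nski.
\newblock Improved approximation ratio for strategyproof facility location on a cycle.
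\newblock In \emph{Proceedings of the 34th International Joint Conference on Artificial Intelligence}, pages 4032--4039, 2025. arXiv:2505.12943.

\bibitem[Schummer and Vohra(2002)]{schummer2002}
J.~Schummer and R.~V. Vohra.
\newblock Strategy-proof location on a network.
\newblock \emph{Journal of Economic Theory}, 104(2):405--428, 2002.

\end{thebibliography}

\end{document}
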